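\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Mcal}{\mathcal M}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Compatibility and Identification of Quantile Association Curves across Quantile Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age-specific percentile ranks put responses on a common scale, but they also
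fix the marginal distribution at every age. We ask what this implies when a
linear quantile regression for the ranks holds across quantile levels.
Consider a bounded design independent of age, a conditionally centered
predictor, and an intercept and covariate coefficients that are constant in
age. If the slope is continuous in age and lies in a spline space as a function
of the level, we show that linearity throughout a tail forces the association
curves in that tail to be constant in age. For a uniform predictor without
covariates, we find all models that are linear at every level and have
continuous, fully supported conditional distributions. In these models the
slope determines the whole copula. For a $\mathrm{Beta}(a,a)$ predictor with
integer $a$ and no covariates, we establish a sharp threshold. Among
nondegenerate models of noninteger H\"older order $s>1$, the slope and
intercept functions determine each other if $s>a-1$. If $s<a-1$, there are
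continuous families of distinct models with a common slope, and others with a
common intercept. The latter give age-varying curves that are valid at every
level.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Studies of related traits often compare responses measured in different units.
\citet{wang2026} replace each response by its percentile among individuals of
the same age and fit a quantile regression to these ranks. The slope on the
predictor varies with age, while the other coefficients do not. Responses are
grouped when they share the slope curve. In an analysis of a polygenic score
in UK Biobank, this procedure was applied at three quantile levels, and both
the curves and the groups changed with the level.

Reading such fits together suggests one conditional distribution whose
quantiles are linear at all levels. On the original response scale, such a
distribution exists whenever the quantile lines do not cross. The percentile
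scale adds a second requirement, since the conditional distributions must
average to the uniform law at every age. This raises two questions. Can the
slope change with age while the intercept stays fixed? If two responses share
their slope at every level, do their ranks have the same conditional
distribution? Both ask whether uniformity lets one coefficient function
determine the other.

Related work treats the two requirements separately. For the linear model of
\citet{koenker1978}, all noncrossing families were parametrized by
\citet{tokdar2012} and \citet{yang2017}, with the marginal distribution left
free. \citet{bernard2015} study the conditional quantiles generated by standard
copulas and their departures from linearity, and \citet{kaiser2025} give sharp
bounds on regression functions under uniform marginals. In least-squares
rank-rank regression, the known mean of the ranks ties the intercept to the
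slope \citep{chernozhukov2024}. When the slope is constant across levels, our
constraint becomes the factorization problem for the uniform law studied by
\citet{lewis1967}. We know of no earlier classification or identification
result that imposes both requirements with a general slope function.

We answer the questions in three settings. For bounded designs that are
independent of age and have a conditionally centered predictor, spline
coefficient functions allow no age variation, and shared slopes force a shared
intercept. For a uniform predictor, we solve the constraint explicitly when
the conditional distributions are continuous with full support. For symmetric
beta predictors with integer parameter, we determine how much smoothness
identification requires in a class of nondegenerate models. The required order
grows as the predictor becomes more bell-shaped, and below it we construct
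counterexamples to both forms of identification. The last two settings have no
additional covariates.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:theory}
states the results. Section~\ref{sec:implications} relates them to grouped
analyses, and Section~\ref{sec:discussion} discusses their limits. All proofs
appear in the Supplementary Material that follows the references.

\section{Linear Quantile Models on the Percentile Scale}
\label{sec:model}

We first extend the conditional-rank model from one level to a range of
levels. We then give a convenient form for the model with a single predictor.

\subsection{Conditional-Rank Model across Levels}

Let $\widetilde Y$ be a response, $T\in[0,1]$ be age, and $W=(X,C)$ contain a
scalar predictor and a covariate vector whose first entry is one. The
conditional distribution function $F_0(\cdot\mid t)$ of $\widetilde Y$ given
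$T=t$ is assumed continuous. The rank $R=F_0(\widetilde Y\mid T)$ is then
uniform on $(0,1)$ at every age. Quantile functions are left-continuous, and
$U$ denotes a uniform variable independent of $(W,T)$. Fix $\tau_0\in(0,1]$.

\begin{description}
\item[C1.] $W$ is bounded and independent of $T$, $\E(X\mid C)=0$, and
$\Var(X\mid C)$ is bounded away from zero.
\item[C2.] For every age $t$ and every $\tau\in(0,\tau_0)$,
\begin{equation}
\label{eq:model}
Q_R(\tau\mid W,T=t)=X\alpha(\tau,t)+C^\top\xi(\tau).
\end{equation}
\end{description}

Condition C1 describes, for example, a centered germline score in a cohort
without age-dependent selection. Boundedness of $X$ is natural because ranks
lie in $[0,1]$. Condition C2 is the model of \citet{wang2026}, imposed at all
levels below $\tau_0$. Statements about the upper tail follow by using $1-R$.

We call a linear space of functions on $(0,\tau_0)$ \emph{tame} if this
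interval has a finite partition into subintervals with the following property.
In the interior of each piece, every member of the space is continuous, and it
either vanishes identically or has finitely many zeros. Spline spaces with
fixed knots are tame, as is the space of functions analytic on each closed
piece of a given partition.

\subsection{Endpoint Representation}

Suppose now that age is fixed, there are no covariates, and $X$ has support
$[0,1]$. Following \citet{tokdar2012}, write the model at all levels as
\begin{equation}
\label{eq:endpoints}
Q_R(\tau\mid x)=(1-x)\,l(\tau)+x\,r(\tau).
\end{equation}
We call $(l,r)$ \emph{admissible} if $l$ and $r$ are increasing homeomorphisms
of $[0,1]$ and $(1-X)l(U)+Xr(U)$ is uniform. The first requirement says that
the conditional distributions are continuous with support $[0,1]$. The
\emph{slope} is $\alpha=r-l$ and the \emph{intercept} is $\xi=(l+r)/2$. When
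$\E X=1/2$, these are the coefficients in \eqref{eq:model} for the centered
predictor $X-1/2$.

\section{Compatibility and Identification of the Coefficient Functions}
\label{sec:theory}

We begin with restrictions that hold for every design satisfying C1. We then
classify the models for a uniform predictor, and finally find the smoothness
needed for identification with beta predictors.

\subsection{General Designs}

Uniformity can be checked from the lower tail upward. If two models first
separate in a definite direction, higher quantile levels cannot compensate for
the difference. This yields the following result.

\begin{theorem}[Rigidity of tame coefficient functions]
\label{thm:tame}
Assume Condition C1.
\begin{enumerate}
\item[(a)] Suppose that C2 holds, that $\alpha(\tau,t)$ is continuous in $t$,
and that the functions $\alpha(\cdot,t)$ belong to one tame space. Then
$\alpha(\tau,t)$ does not depend on $t$ for any $\tau<\tau_0$.
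\item[(b)] Suppose that two responses satisfy C2, that at age $t$ all their
coefficient functions other than the intercepts agree, and that the difference
of the intercepts belongs to a tame space. Then the intercepts agree on
$(0,\tau_0)$.
\end{enumerate}
\end{theorem}

Part (a) covers every tensor-product spline in level and age that is
continuous in age. In part (b) with $\tau_0=1$, the two ranks have the same
conditional distribution given $W$ at that age. A weaker restriction holds
without tameness. Let $\rho_\tau(x)=x\{\tau-\one(x<0)\}$.

\begin{proposition}[Conservation of the check loss]
\label{prop:loss}
Under Conditions C1-C2, for $\tau<\tau_0$ and every $t$,
\[
\E\bigl[\rho_\tau\{R-Q_R(\tau\mid W,T)\}\mid T=t\bigr]
=\frac{\tau}{2}-\int_0^\tau\E(C)^\top\xi(u)\dd u .
\]
If $C$ consists of the intercept alone and $\alpha(\tau,t)=0$ at one age, then
$\alpha(\tau,t)=0$ at every age.
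\end{proposition}

Thus the model fits equally well at all ages. Without covariates, a continuous
association curve cannot change sign. Section~S.1 proves both results.

\subsection{Classification for a Uniform Predictor}

When the predictor is itself a percentile, an admissible pair defines a copula
with linear conditional quantiles. The next theorem lists all of them.

\begin{theorem}[Copulas with linear conditional quantiles]
\label{thm:copula}
Let $X$ be uniform on $[0,1]$.
\begin{enumerate}
\item[(a)] The admissible pairs with $\alpha>0$ on $(0,1)$ are exactly those
given by
\begin{equation}
\label{eq:classification}
G(z)=\int_z^{z+1}H(y)\dd y,\qquad l\{G(z)\}=H(z),\qquad r\{G(z)\}=H(z+1),
\qquad z\in\R,
\end{equation}
where $H$ is a continuous, strictly increasing distribution function on $\R$.
The pair determines $H$ up to translation.
\item[(b)] A general pair is admissible exactly when it has the following
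form. Outside an open subset of $(0,1)$, $l$ and $r$ equal the identity. On
each component of that subset, $(l,r)$ or $(r,l)$ is a pair from part (a),
with its domain and range rescaled affinely to the component.
\item[(c)] Two admissible pairs with the same slope are equal.
\end{enumerate}
\end{theorem}

Part (c) needs neither tameness nor differentiability. The classification also
tells us which slope functions can occur.

\begin{corollary}[Attainable slopes]
\label{cor:slopes}
Let $X$ be uniform, let $\alpha$ be continuous and positive on $(0,1)$, and
put $\Psi(\tau)=\int_{1/2}^\tau\dd u/\alpha(u)$. Then $\alpha$ is the slope of
an admissible pair if and only if $\Psi(U)$ is distributed as $S-V$, where $S$
has a continuous, strictly increasing distribution function on $\R$ and $V$ is
an independent uniform variable on $(0,1)$. In particular:
\begin{enumerate}
\item[(a)] No positive multiple of $\tau(1-\tau)$ or of
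$\Phi'\{\Phi^{-1}(\tau)\}$ is attainable, where $\Phi$ is the standard normal
distribution function.
\item[(b)] If $\alpha(\tau)/\{\tau(1-\tau)\}$ is bounded away from zero, the
set of $\epsilon>0$ for which $\epsilon\alpha$ is attainable has no
accumulation point in $(0,\infty)$.
\end{enumerate}
\end{corollary}

The two profiles in part (a) are those produced, to first order, by weak
logistic and normal location shifts. Part (b) says that a profile of the
stated kind allows at most a discrete set of effect sizes. The proofs are in
Section~S.2.

\subsection{A Sharp Smoothness Threshold for Beta Predictors}

Theorem~\ref{thm:tame} leaves open whether two models can differ by a function
that changes sign infinitely often. The answer depends on the predictor
distribution. For noninteger $s>1$, let $\Mcal_s$ be the class of admissible
pairs with $l$ and $r$ in the H\"older space $C^s[0,1]$ that are nondegenerate,
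in the sense that
\[
l'>0\ \text{ and }\ r'>0\ \text{ on }[0,1],\qquad
\alpha>0\ \text{ on }(0,1),\qquad \alpha'(0)>0 .
\]

\begin{theorem}[Smoothness threshold for identification]
\label{thm:threshold}
Let $X\sim\mathrm{Beta}(a,a)$ with integer $a\ge1$, and let $s>1$ be
noninteger. Then $\Mcal_s$ is nonempty, and the following statements hold.
\begin{enumerate}
\item[(a)] If $s>a-1$, two members of $\Mcal_s$ with the same slope are equal,
and two members with the same intercept are equal.
\item[(b)] If $s<a-1$, then $\Mcal_s$ contains a family of distinct pairs
$(l_t,r_t)$, $t\in[0,1]$, with a common slope. It also contains such a family
with a common intercept. In both families, $l_t(\tau)$ and $r_t(\tau)$ are
continuously differentiable in $(\tau,t)\in(0,1)\times[0,1]$.
\end{enumerate}
\end{theorem}

Reading $t$ as age, the second family in part (b) satisfies C1-C2 with
$\tau_0=1$, and its slope varies with age. The first family gives responses
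that share their slope at every level but have different conditional rank
distributions. Hence the tameness assumptions in Theorem~\ref{thm:tame} cannot
be removed. Sections~S.3-S.5 give the proof.

\begin{remark}[Source of the threshold]
In logarithmic coordinates near $\tau=0$, the linearized uniformity constraint
is a convolution equation. The Laplace transform of its kernel has all its
zeros on one vertical line. These zeros correspond to perturbations
$\tau^{a-1}\cos(\omega\log\tau+\text{constant})$, which belong to $C^s$ for
noninteger $s$ exactly when $s<a-1$. The proof shows that they extend to exact
solutions, and that a solution vanishing faster by any power must be zero.
\end{remark}

\section{Implications for Grouped Analyses}
\label{sec:implications}

The theory of \citet{wang2026} assumes linearity at one fixed level, and our
results do not conflict with it. They concern the joint interpretation of fits
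at different levels. For example, their lower-quantile curve for
apolipoprotein B and LDL cholesterol changes sign with age. Under C1,
Theorem~\ref{thm:tame} shows that a population curve of this form cannot be a
section of a tame model \eqref{eq:model} covering the lower tail. Without
covariates, Proposition~\ref{prop:loss} gives the same conclusion with no
tameness assumption. A model intended for joint use across levels should
therefore let the intercept vary with age, as Theorem~\ref{thm:copula} permits
through an age-dependent $H$.

Level-specific groups are compatible with linearity at all levels. Given
finitely many levels and a uniform predictor, place a short block from
Theorem~\ref{thm:copula}(b) around each level. The blocks can be chosen
separately for each response to produce any prescribed partitions at those
levels. Sharing at every level is much stronger. Under the identification
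results above, it means that the two responses have the same conditional
distribution after a monotone change of units.

\section{Discussion}
\label{sec:discussion}

On the percentile scale, the coefficient functions of a linear quantile model
are linked by the uniform marginal. We have described this link explicitly for
a uniform predictor and found when it identifies the model for symmetric beta
predictors with integer parameter.

These are population results about exact linearity on an interval of levels.
They do not measure the error of a linear working model on a finite grid. We
have not treated noninteger $a$, the boundary $s=a-1$, or covariates in
Theorems~\ref{thm:copula} and~\ref{thm:threshold}. For a uniform predictor, it
also remains open whether the intercept determines a positive slope outside
the tame and nondegenerate classes considered here.

\clearpage
\setcounter{section}{0}
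\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs for General Designs}

\begin{lemma}
\label{lem:first}
Let $W$ satisfy C1, and let $Q(u)$ and $\widetilde Q(u)$ be the conditional
quantile functions, given $W$, of two uniform variables. Suppose that
$Q=\widetilde Q$ on $(0,u_0)$, where $0\le u_0<u_1<1$. Then neither of the
following can hold on $(u_0,u_1]$:
\begin{enumerate}
\item[(i)] $\widetilde Q=Q+\delta$ with a nonrandom function $\delta>0$;
\item[(ii)] $Q=X\alpha+C^\top\xi$ and
$\widetilde Q=X\widetilde\alpha+C^\top\xi$, with
$\alpha>\widetilde\alpha\ge0$ throughout or $\alpha<\widetilde\alpha\le0$
throughout.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) or (ii) holds. In (ii) we may assume the first alternative,
by changing the sign of $X$. Put $v=\essinf\widetilde Q(u_1)$ and
\[
D(u)=\E\{v-Q(u)\}_+-\E\{v-\widetilde Q(u)\}_+ .
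\]
The marginal distributions agree, so $\int_0^1D=0$. We have $D=0$ on
$(0,u_0)$. For $u\ge u_1$ the second expectation vanishes, so $D\ge0$. On
$(u_0,u_1)$ the inequality $D\ge0$ is immediate in case (i). In case (ii) it
holds because $x\mapsto\E\{(v-C^\top\xi-xX)_+\mid C\}$ is convex and, by
Jensen's inequality, minimized at zero.

Next, $\essinf Q(u_1)<v$. This is clear in case (i). In case (ii), let
$x_-(C)$ be the conditional essential infimum of $X$, and let $|X|\le M$. From
$\E[(M-X)\{X-x_-(C)\}\mid C]\ge0$ we obtain
$x_-(C)\le-\Var(X\mid C)/M\le-c$ for a constant $c>0$. Hence, at level $u_1$,
\[
\essinf Q=\essinf\{C^\top\xi+\alpha x_-(C)\}\le v-c(\alpha-\widetilde\alpha)<v .
\]
Thus $D(u_1)>0$. Since $D$ is left-continuous, $\int_0^1D>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
For (a), we use induction over the pieces of the partition. Let $I$ be the
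interior of a piece, with left endpoint $u_0$, and suppose that there is no
age dependence below $u_0$. Suppose that $\alpha(\cdot,t)$ and
$\alpha(\cdot,t')$ differ on $I$. By tameness, these two functions and their
difference have constant signs on some $(u_0,u_1]$, and the sign of the
difference is nonzero. By Lemma~\ref{lem:first}(ii), one function is positive
there and the other is negative. It follows that the functions
$\alpha(\cdot,t)$ have at most two distinct restrictions to $I$. For each
$\tau\in I$, the continuous map $t\mapsto\alpha(\tau,t)$ therefore takes at
most two values and is constant. The conclusion extends to the partition
points because $\alpha=\E(XQ_R)/\E(X^2)$ is left-continuous in $\tau$.

For (b), consider the first piece in whose interior the difference of the
intercepts is not identically zero. The difference has a constant nonzero sign
immediately to the right of the left endpoint, which contradicts
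Lemma~\ref{lem:first}(i). Left-continuity again covers the partition points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Fix an age and write $Q(u)$ for the conditional quantile. We may take
$R=Q(U)$. Since $\rho_\tau(x)=\tau x+(-x)_+$, the expected loss equals
\[
\tau\{1/2-\E Q(\tau)\}+\int_0^\tau\E\{Q(\tau)-Q(u)\}\dd u
=\tau/2-\int_0^\tau\E Q(u)\dd u ,
\]
and $\E Q(u)=\E(C)^\top\xi(u)$.

Now let $C=1$ and $\alpha(\tau,t_0)=0$. Then $\xi(\tau)$ is a $\tau$-quantile
of the uniform law, so $\xi(\tau)=\tau$ and the loss at $t_0$ is
$\tau(1-\tau)/2$. The minimal loss at any other age $t$ has the same value,
which the constant $\tau$ attains. Hence $\tau$ is almost surely a conditional
$\tau$-quantile at age $t$. Since $Q(\tau)$ is the smallest such quantile,
$X\alpha(\tau,t)\le0$ almost surely. By C1, $\alpha(\tau,t)=0$.
\end{proof}

\section{Proofs for a Uniform Predictor}

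\begin{proof}[Proof of Theorem~\ref{thm:copula}]
Let $l$ and $r$ be increasing homeomorphisms with $l<r$ on $(0,1)$, and let
$\Psi'=1/\alpha$. Given $U=u$, the variable $(1-X)l(U)+Xr(U)$ is uniform on
$[l(u),r(u)]$. Its marginal density at $v\in(0,1)$ is thus the continuous
function $\Psi\{l^{-1}(v)\}-\Psi\{r^{-1}(v)\}$. The pair is admissible if and
only if
\begin{equation}
\label{eq:abel}
\Psi\{l^{-1}(v)\}=\Psi\{r^{-1}(v)\}+1,\qquad 0<v<1 ,
\end{equation}
which is Abel's functional equation \citep{kuczma1968}.

Suppose that \eqref{eq:abel} holds. Iterating the bijection $l^{-1}\circ r$
and its inverse shows that $\Psi$ maps $(0,1)$ onto $\R$. Put $G=\Psi^{-1}$
and $H=l\circ G$. Then \eqref{eq:abel} gives $r\{G(z)\}=H(z+1)$, and
\begin{equation}
\label{eq:Gprime}
G'(z)=\alpha\{G(z)\}=H(z+1)-H(z).
\end{equation}
Integration from $-\infty$ yields \eqref{eq:classification}. Conversely,
\eqref{eq:classification} implies \eqref{eq:Gprime}, so we may take
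$\Psi=G^{-1}$. Since $l^{-1}\{H(z)\}=G(z)$ and $r^{-1}\{H(z)\}=G(z-1)$,
equation \eqref{eq:abel} holds. Moreover, $\alpha$ determines $G$ up to
translation, and \eqref{eq:Gprime} gives $H(z)=\sum_{j\ge1}G'(z-j)$. This
proves (a), and it proves (c) for positive slopes.

For a general admissible pair, $\alpha(u)=0$ implies $\Pp\{R\le l(u)\}=u$, so
$l(u)=r(u)=u$. With $R=(1-X)l(U)+Xr(U)$, it follows that $R$ lies in a given
component of $\{\alpha\ne0\}$ exactly when $U$ does. The rescaled restriction
to that component is therefore admissible. Replacing $X$ by $1-X$ exchanges
$l$ and $r$, so part (a) applies for either sign of $\alpha$. Conversely, for
a pair of the form in (b), $R$ is uniform on each component given that $U$
lies in it, and $R=U$ elsewhere. This proves (b). The slope determines the
components, and (c) follows on each of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slopes}]
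The function $G$ in \eqref{eq:classification} is the distribution function of
$S-V$ when $S\sim H$. By \eqref{eq:Gprime}, the corresponding pair has slope
$\alpha$ exactly when $G^{-1}-\Psi$ is constant. This gives the equivalence.
Since $\E e^{-2\pi iV}=0$, attainability of $\epsilon\alpha$ requires the
characteristic function of $\Psi(U)$ to vanish at $2\pi/\epsilon$. In (a),
$\Psi(U)$ is logistic or normal, and its characteristic function has no zeros.
In (b), $|\Psi(\tau)|$ is bounded by a multiple of $|\log\{\tau/(1-\tau)\}|$.
The characteristic function is then analytic near the real axis, so its zeros
are isolated.
\end{proof}

\section{A Perturbation Identity and a Convolution Lemma}

From now on $\gamma=a-1$, and $X$ has density
$\mu(x)=Bx^\gamma(1-x)^\gamma$. We compare an admissible pair $(l,r)$ with
$(\tilde l,\tilde r)=(l+\varsigma\delta,r+\delta)$. Both pairs consist of
increasing homeomorphisms and have positive slope on $(0,1)$. We treat two
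cases together:
\[
\begin{array}{llll}
\text{common slope:}&\varsigma=1,&m=\gamma,&
\Omega(v,l,r)=\Pp\{(1-X)l+Xr\le v\};\\[2pt]
\text{common intercept:}&\varsigma=-1,&m=\gamma+1,&
\Omega(v,l,r)=\E\{v-(1-X)l-Xr\}_+ .
\end{array}
\]
In either case, $(\tilde l,\tilde r)$ is admissible if and only if the bounded
function
\[
\Delta(v)=\int_0^1\bigl[\Omega\{v,\tilde l(u),\tilde r(u)\}
-\Omega\{v,l(u),r(u)\}\bigr]\dd u
\]
vanishes on $(0,1)$.

As a function of $v$, $\Omega$ is zero for $v\le l$ and equals a polynomial
$\Omega^\circ$ on $[l,r]$. For $v\ge r$ it equals $\Omega^+$, which is $1$ in
the first case and $v-(l+r)/2$ in the second. Thus $\Omega^+$ is unchanged by
the perturbation. The function $\Omega$ has $m$ continuous derivatives in $v$,
the last of them Lipschitz. In both cases $\partial_v^{m+1}\Omega^+=0$ and
\begin{equation}
\label{eq:Pi}
\Pi(v,l,r):=\partial_v^{m+1}\Omega^\circ
=(r-l)^{-\gamma-1}\mu^{(\gamma)}\{(v-l)/(r-l)\}.
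\end{equation}

Let $\Dcal$ be a linear differential operator in $v$, of order at most $m+1$
and with smooth coefficients on $(0,1)$. The slopes are bounded below on
compact subsets of $(0,1)$, so we may differentiate under the integral. Then
$\Delta\in C^{m+1}(0,1)$, and splitting the range of $u$ gives
\begin{equation}
\label{eq:identity}
\begin{aligned}
\Dcal\Delta(v)
={}&\int_{\tilde r^{-1}(v)}^{\tilde l^{-1}(v)}
\{\Dcal\Omega^\circ(v,\tilde l,\tilde r)-\Dcal\Omega^\circ(v,l,r)\}\dd u\\
&+\int_{l^{-1}(v)}^{\tilde l^{-1}(v)}\Dcal\Omega^\circ(v,l,r)\dd u
-\int_{r^{-1}(v)}^{\tilde r^{-1}(v)}\Dcal(\Omega^\circ-\Omega^+)(v,l,r)\dd u .
\end{aligned}
\end{equation}
The derivative of $\Delta$ with respect to the perturbation, at zero and in
the direction $\delta$, is
\begin{equation}
\label{eq:linearized}
\dot\Delta(v)=c_0\int_{\{l(u)<v<r(u)\}}
\frac{\{v-l(u)\}^m\{r(u)-v\}^m}{\alpha(u)^{\gamma+m+1}}\,\delta(u)\dd u .
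\end{equation}
Here $c_0=-B$ in the first case. In the second, $c_0=B/m$, because
$\int_0^x(1-2y)\mu(y)\dd y=Bx^m(1-x)^m/m$. Since $\Dcal$ acts continuously on
distributions, the linearization of the right side of \eqref{eq:identity} is
$\Dcal\dot\Delta$.

For $b>0$, define
\[
k_m(y)=(\cosh b-\cosh y)^m\one(|y|<b),\qquad
\widehat k_m(\lambda)=\int e^{-\lambda y}k_m(y)\dd y .
\]
This is a Mehler--Dirichlet integral, and the location of its zeros is
classical \citep{hobson1931}. We include the short proof.

\begin{lemma}
\label{lem:kernel}
\begin{enumerate}
\item[(i)] The function $\widehat k_m$ has zeros, and all of them are purely
imaginary.
\item[(ii)] Let $p$ be a real polynomial of degree $m+1$, and let
$\Lambda=p(\partial)k_m$, viewed as a signed measure. Let $\sigma\ne0$ be
real. If $p$ has no zero with real part $\sigma$, then $\Lambda$ has a
convolution inverse $\Lambda_\sigma^{-1}$ with
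$\int e^{-\sigma y}|\Lambda_\sigma^{-1}|(\mathrm dy)<\infty$. If $\sigma>0$
and $p$ has no zero with real part at least $\sigma$, this inverse is
supported on $[b,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a distribution in $(b,y)$, $k_m$ satisfies
$\partial_y^2k_m=\partial_b^2k_m-2m\coth(b)\,\partial_bk_m+m^2k_m$. Hence
$f(b)=\widehat k_m(\lambda)/\sinh^mb$ solves
\[
f''=\{\lambda^2+m(m+1)/\sinh^2b\}f .
\]
Near zero, $f$ is $b^{m+1}$ times a nonvanishing analytic function. If
$f(b)=0$, multiplying by $\bar f$ and integrating over $(0,b)$ gives
$\lambda^2\int|f|^2=-\int|f'|^2-m(m+1)\int|f|^2/\sinh^2<0$. Thus $\lambda$ is
purely imaginary.

Write $\mathsf d_y$ for the unit mass at $y$. The measure $\Lambda$ is the sum
of a bounded density on $[-b,b]$ and an atomic part $\Lambda_0$, which is a
nonzero multiple of $\mathsf d_{-b}-(-1)^m\mathsf d_b$. Take
$p(\lambda)=\lambda^{m+1}$. The Riemann--Lebesgue lemma shows that the real
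function $\omega^{m+1}\widehat k_m(i\omega)$ equals a nonzero multiple of
$\sin(b\omega)$ or $\cos(b\omega)$, up to $o(1)$ as $\omega\to\infty$. It
therefore changes sign, which completes (i).

For (ii), a geometric series inverts $\Lambda_0$ among measures that are
finite for the weight $e^{-\sigma y}$. If $\sigma>0$, this inverse is
supported on $[b,\infty)$. Then $\Lambda_0^{-1}*\Lambda=\mathsf d_0+g$, where
$e^{-\sigma y}g(y)$ is integrable and, if $\sigma>0$, vanishes for $y<0$. By
(i), the transform $1+\widehat g=p\,\widehat k_m/\widehat\Lambda_0$ has no
zero on the stated line or half-plane.

It remains to apply the Paley--Wiener theorems
\citep[Chapter~2, Section~4]{gripenberg1990} to $g_1(y)=e^{-\sigma y}g(y)$.
They state that if $g_1\in L^1(\R)$ and $1+\widehat g_1$ has no zero on the
imaginary axis, then $\mathsf d_0+g_1$ has an inverse $\mathsf d_0+g_2$ with
$g_2\in L^1(\R)$. If also $g_1$ vanishes for $y<0$ and $1+\widehat g_1$ has no
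zero in the closed right half-plane, then $g_2$ vanishes for $y<0$.
\end{proof}

\section{Identification above the Threshold}

We prove Theorem~\ref{thm:threshold}(a). Let both pairs belong to $\Mcal_s$,
so that $\Delta=0$, and put $\sigma=s-\gamma>0$. We must show that $\delta=0$.

\paragraph{Step 1: order of contact.}
We have $\delta(0)=0$. If a derivative of $\delta$ at zero of order at most
$\lfloor s\rfloor$ were nonzero, $\delta$ would have a constant nonzero sign
on some $(0,u_1]$. This contradicts Lemma~\ref{lem:first} with $u_0=0$, using
part (i) for a common slope and part (ii) for a common intercept. Hence
$\delta(u)=O(u^s)$. In particular, the two pairs have the same derivatives
$l_0=l'(0)$ and $r_0=r'(0)$ at zero. Define $b>0$ by $e^{2b}=r_0/l_0$.

\paragraph{Step 2: coordinates with a fixed shift.}
The map $\psi=\tilde r^{-1}\circ\tilde l$ has a positive, H\"older continuous
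derivative, with $\psi'(0)=e^{-2b}$. We use the Koenigs linearization
\citep{kuczma1968}. Near zero, the iterates $\psi^j$ tend to zero
geometrically, so the product $\prod_{j\ge0}e^{2b}\psi'\{\psi^j(u)\}$
converges uniformly. Thus $K=\lim_je^{2bj}\psi^j$ is continuously
differentiable near zero, with $K'(0)=1$ and $K\circ\psi=e^{-2b}K$.

For sufficiently negative $z$, let $\chi(z)=K^{-1}(e^z)$. As $z\to-\infty$, we
have $\chi(z)\sim e^z$, $\chi'(z)\sim e^z$, and
\[
v(z):=\tilde l\{\chi(z+b)\}=\tilde r\{\chi(z-b)\}\sim(l_0r_0)^{1/2}e^z .
\]
By Step 1, $\nu(z)=\delta\{\chi(z)\}/\chi(z)^\gamma$ is $O(e^{\sigma z})$.

\paragraph{Step 3: equality near zero.}
Apply \eqref{eq:identity} with $\Dcal=v\,\partial_v^{m+1}$ at $v=v(z)$. In the
first integral, substitute $u=\chi(z-y)$ and write the integrand as
\[
v\,\delta\int_0^1(\varsigma\partial_l+\partial_r)
\Pi(v,l+\varsigma x\delta,r+x\delta)\dd x .
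\]
The second integral has signed length $-\varsigma\delta\{\chi(z+b)\}/l'(u_+)$,
and the third has signed length $-\delta\{\chi(z-b)\}/r'(u_-)$. Here $u_\pm$
are intermediate points with $u_\pm\sim e^{z\pm b}$. We obtain
\begin{equation}
\label{eq:neutral}
(L\nu)(z):=d_+(z)\nu(z+b)+d_-(z)\nu(z-b)+\int_{-b}^bd(z,y)\nu(z-y)\dd y=0 .
\end{equation}
By \eqref{eq:Pi}, $\Pi$ is smooth on $\{l<r\}$ and homogeneous of degree
$-\gamma-1$, so the powers of $e^z$ cancel in each coefficient. Since
$\delta(u)/u\to0$, the coefficients converge as $z\to-\infty$, uniformly in
$y$. Their limits are the coefficients of the linearization of
\eqref{eq:identity} at $l=l_0u$ and $r=r_0u$, with $\chi(z)=e^z$.

For this limiting pair, take $v=(l_0r_0)^{1/2}e^z$ and $u=e^{z-y}$. Then
$(v-l)(r-v)=2v^2e^{-y}(\cosh b-\cosh y)$, and \eqref{eq:linearized} becomes
$\dot\Delta=c\,v^m(k_m*\nu)(z)$ with $c\ne0$. Applying $v\,\partial_v^{m+1}$
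shows that the limiting operator is
\[
L_0\nu=c\,\Lambda*\nu,\qquad \Lambda=p(\partial)k_m,\qquad
p(\lambda)=\lambda(\lambda+1)\cdots(\lambda+m).
\]
Lemma~\ref{lem:kernel} gives an inverse supported on $[b,\infty)$, and
\eqref{eq:neutral} yields $\nu=c^{-1}\Lambda_\sigma^{-1}*\{(L_0-L)\nu\}$. The
convolutions converge absolutely because $\nu=O(e^{\sigma z})$. For
$z\le z_0$, the right side involves only values of $\nu$ on $(-\infty,z_0]$.
The finite quantity $N(z_0)=\sup_{z\le z_0}e^{-\sigma z}|\nu(z)|$ therefore
satisfies $N(z_0)\le o(1)N(z_0)$ as $z_0\to-\infty$. Hence $\delta=0$ near
zero.

\paragraph{Step 4: continuation.}
Let $[0,u_*]$ be the largest interval on which $\delta=0$, and suppose that
$u_*<1$. For $u$ slightly larger than $u_*$, apply \eqref{eq:identity} with
$\Dcal=\partial_v^{m+1}$ at $v=\tilde l(u)$. Since $\tilde r^{-1}(v)<u_*$, the
third integral vanishes. The first is $O(\int_{u_*}^u|\delta|)$. The second
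has absolute value at least a positive multiple of $|\delta(u)|$, because
$\mu^{(\gamma)}(0)\ne0$ and $l'$ is bounded. Gronwall's inequality gives
$\delta=0$ beyond $u_*$, a contradiction. \qed

\section{Existence and Nonidentification below the Threshold}

We construct an explicit member of $\Mcal_s$ and then deform it.

\paragraph{Step 1: an explicit model.}
Fix $b>0$. Let $H(y)=1/(1+e^{-y})$, $h=H'=H(1-H)$, and
$A(y)=H(y+b)-H(y-b)$. We label the quantile lines by $y\in\R$ and seek a
distribution function $G$, with density $g$, such that
\[
l\{G(y)\}=H(y-b),\qquad r\{G(y)\}=H(y+b)
\]
is admissible. The identity
$H(z)-H(y)=2\sinh\{(z-y)/2\}\{h(z)h(y)\}^{1/2}$ gives, for $v=H(z)$ and the
line with label $y$,
\begin{equation}
\label{eq:mobius}
(v-l)(r-v)=h(z)A(y)\{\cosh b-\cosh(z-y)\}/\sinh b .
\end{equation}
The marginal density at $H(z)$ is therefore
$B(\sinh b)^{-\gamma}h(z)^\gamma\{k_\gamma*(g/A^{\gamma+1})\}(z)$. Since
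$h(z)^{-\gamma}=\sum_{|j|\le\gamma}\binom{2\gamma}{\gamma+j}e^{jz}$, this
density equals one if
\begin{equation}
\label{eq:explicit}
g(y)=\frac{\sinh^\gamma b}{B}\,A(y)^{\gamma+1}
\sum_{|j|\le\gamma}\binom{2\gamma}{\gamma+j}\frac{e^{jy}}{\widehat k_\gamma(j)} .
\end{equation}
This function is positive, and Tonelli's theorem shows that it integrates to
one.

Call a function of $(z,y,\eta)$ \emph{regular} if it is an infinitely
differentiable function of $\{z-y,H(y),\eta\}$ on
$[-b-1,b+1]\times[0,1]\times[-\eta_0,\eta_0]$, for some $\eta_0>0$. All partial
derivatives of a regular function are regular, hence bounded. The formula
\[
H(z)-H(y)=\frac{h(y)(e^{z-y}-1)}{1+H(y)(e^{z-y}-1)}
\]
shows that $\{H(z)-H(y)\}/h(y)$, $h(z)/h(y)$, and $A(y)/h(y)$ are regular. The
last two are bounded away from zero. Because
$h^\gamma e^{jy}=H^{\gamma+j}(1-H)^{\gamma-j}$, the ratio $g/h$ is also
regular and bounded away from zero. Thus $G$ is a smooth diffeomorphism of
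$[0,1]$ composed with $H$. It follows that $l$ and $r$ are smooth
diffeomorphisms with $r'(0)/l'(0)=e^{2b}$, so $(l,r)\in\Mcal_s$ for every $s$.

For a perturbation $\delta\{G(y)\}=A(y)\eta(y)$, equations
\eqref{eq:linearized} and \eqref{eq:mobius} give
\begin{equation}
\label{eq:convolution}
\dot\Delta\{H(z)\}=c\,h(z)^m\{k_m*(w\eta)\}(z),\qquad w=g/A^\gamma,\quad c\ne0 .
\end{equation}
The weight $w$ is $h^{1-\gamma}$ times a regular function bounded away from
zero.

\paragraph{Step 2: coordinates for the perturbed model.}
Assume now that $1<s<\gamma$. Choose $\sigma\in(0,\gamma-s)$ and put
$\beta=\gamma-1-\sigma$, so that $\beta>s-1>0$. Let $\mathbb B$ be the Banach
space of functions on $\R$ with bounded continuous derivatives of orders
$0,\ldots,\gamma+1$. Let $\mathbb V=h^\beta\mathbb B$, with the induced norm.
Composition with a function whose derivatives are all bounded acts smoothly on
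$\mathbb B$.

The limits of integration in \eqref{eq:identity} move with the perturbation,
which would cost a derivative. We avoid this by reindexing the lines. For a
small number $\eta$, define $\varphi_\pm(y,\eta)$ by
\[
H(y-b)+\varsigma A(y)\eta=H(y-b+\varphi_-),\qquad
H(y+b)+A(y)\eta=H(y+b+\varphi_+).
\]
Taking logits shows that each $\varphi_\pm$ is $\eta$ times a regular
function. For small $\eta\in\mathbb V$ and $\zeta\in\mathbb B$, write
$\theta(x)=x+\zeta(x)$ and $\phi_\pm(x)=\varphi_\pm\{\theta(x),\eta(x)\}$, and
consider
\[
\zeta(x)=\sum_{j\ge0}\{\phi_+(x-2bj-2b)-\phi_-(x-2bj)\}.
\]
Elements of $\mathbb V$ decay exponentially, so the right side is a smooth map
into $\mathbb B$. It vanishes when $\eta=0$. The implicit function theorem
gives a solution $\zeta$ that depends smoothly on $\eta$ and is zero at
$\eta=0$. By construction,
\[
Z(x):=\theta(x-b)+b+\phi_+(x-b)=\theta(x+b)-b+\phi_-(x+b).
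\]
For small $\eta$, both $\theta$ and $Z$ are increasing diffeomorphisms of
$\R$. Define the perturbation by
\begin{equation}
\label{eq:delta}
\delta[G\{\theta(x)\}]=A\{\theta(x)\}\,\eta(x).
\end{equation}
Then $\tilde l[G\{\theta(x+b)\}]=\tilde r[G\{\theta(x-b)\}]=H\{Z(x)\}$. In
particular, $\tilde l$ and $\tilde r$ are increasing homeomorphisms with
$\tilde l<\tilde r$ on $(0,1)$.

\paragraph{Step 3: a smooth equation.}
With $v=H(z)$, let
\[
\Dcal f=w(z)^{-1}(\partial_z+m+1)^{m+1}\{h(z)^{-m}f\},
\]
and let $\mathcal F(\eta)(x)$ be the value of $\Dcal\Delta$ at $z=Z(x)$. Let
$P(z,y,\eta)$ be $g(y)\Dcal\Omega^\circ$ for the line with label $y$ and
perturbation $A(y)\eta$. Define $P^+$ from $\Omega^+$ in the same way. Both
$\Omega^\circ$ and $\Omega^+$ equal $h(y)^{m-\gamma}$ times a regular
function. The total power of $h$ in $P$ and $P^+$ is
$1+(\gamma-1)-m+(m-\gamma)=0$, so both are regular. Writing $Z=Z(x)$, identity
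\eqref{eq:identity} becomes
\[
\begin{aligned}
\mathcal F(\eta)(x)
={}&\int_{x-b}^{x+b}\bigl[P\{Z,\theta(x'),\eta(x')\}-P\{Z,\theta(x'),0\}\bigr]
\theta'(x')\dd x'\\
&+\int_0^{-\phi_-(x+b)}P(Z,Z+b+y,0)\dd y
-\int_0^{-\phi_+(x-b)}(P-P^+)(Z,Z-b+y,0)\dd y .
\end{aligned}
\]
The bracket is $\eta(x')$ times a regular function. The other two terms are
$\eta(x+b)$ and $\eta(x-b)$ times smooth $\mathbb B$-valued functions of
$\eta$. The factor $\theta'$ has only $\gamma$ derivatives, but integration
restores the missing one: differentiating the first term in $x$ produces only
$\theta'(x\pm b)$ and an integral containing the undifferentiated $\theta'$.
Hence $\mathcal F$ is a smooth map from a neighborhood of zero in $\mathbb V$
into $\mathbb V$, with $\mathcal F(0)=0$.

The reindexing has no first-order effect, since $\Delta=0$ at $\eta=0$. By
\eqref{eq:convolution},
\[
\mathcal F'(0)\eta=c\,w^{-1}\{\Lambda*(w\eta)\},\qquad
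\Lambda=(\partial+m+1)^{m+1}k_m .
\]

\paragraph{Step 4: solving the equation.}
We have $w\mathbb V=h^{-\sigma}\mathbb B$. A fixed smooth cutoff splits an
element of this space into a part in $e^{\sigma x}\mathbb B$ and a part in
$e^{-\sigma x}\mathbb B$. Since $0<\sigma<m+1$, Lemma~\ref{lem:kernel}(ii)
applies at both $\sigma$ and $-\sigma$. Convolution with
$\Lambda_{\pm\sigma}^{-1}$ is bounded on $e^{\pm\sigma x}\mathbb B$, and both
spaces embed in $h^{-\sigma}\mathbb B$. Thus $\mathcal F'(0)$ has a bounded
right inverse $E$.

By Lemma~\ref{lem:kernel}(i), there is a real $\omega$ with
$\widehat k_m(i\omega)=0$. The function $\eta_1(x)=\cos(\omega x)/w(x)$
belongs to $\mathbb V$ and to the kernel of $\mathcal F'(0)$. Solving
$\mathcal F(t\eta_1+Ef)=0$ for $f$ by the implicit function theorem gives a
smooth curve
\[
\eta^{(t)}=t\eta_1+O(t^2)\ \text{ in }\mathbb V,\qquad
\mathcal F(\eta^{(t)})=0 .
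\]
Along this curve, $h(z)^{-m}\Delta\{H(z)\}$ is annihilated by
$(\partial_z+m+1)^{m+1}$ on all of $\R$. It is therefore $e^{-(m+1)z}$ times a
polynomial. It is also $O(e^{m|z|})$ as $z\to-\infty$, so it vanishes. Hence
$\Delta=0$, and the perturbed pairs are admissible.

\paragraph{Step 5: smoothness and distinctness.}
Let $\delta_t$ be the perturbation \eqref{eq:delta} generated by
$\eta^{(t)}$. The derivatives of $\delta_t\circ G$ up to order $\gamma+1$ are
$O(|t|h^{1+\beta})$. Since $g/h$ is regular and bounded away from zero,
\[
\delta_t^{(j)}(u)=O\bigl[|t|\{u(1-u)\}^{1+\beta-j}\bigr],
\qquad 0\le j\le\gamma+1 .
\]
As $1+\beta>s$, the bounds for $j\le\lfloor s\rfloor+1$ imply
$\|\delta_t\|_{C^s[0,1]}=O(|t|)$. The perturbed pairs thus lie in $\Mcal_s$
for small $t$. By \eqref{eq:delta} and the inverse function theorem,
$\delta_t(u)$ is continuously differentiable in $(u,t)$ for $0<u<1$. Its
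derivative in $t$ at $u=G(0)$ and $t=0$ is $A(0)/w(0)\ne0$, so the pairs are
distinct for small $t$. They have a common slope when $\varsigma=1$ and a
common intercept when $\varsigma=-1$. Rescaling $t$ completes the proof of
Theorem~\ref{thm:threshold}. \qed

\end{document}
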